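\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bW}{\mathbf{W}}
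\newcommand{\bG}{\mathbf{G}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\ws}{\bw^{\ast}}
\newcommand{\Ws}{\bW^{\ast}}
\newcommand{\wb}{\overline{\bw}}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}

\title{A Lifted Perceptron Learns Halfspaces with Tsybakov Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the PAC learnability of homogeneous halfspaces under Tsybakov noise with exponent $\alpha$.
Diakonikolas, Kane, Kontonis, Tzamos, and Zarifis proved that accuracy $\eps$ can be reached in time
$(d/\eps)^{O(1/\alpha)}$ under well-behaved distributions, and in time $\poly(d)\,(1/\eps)^{O(1/\alpha^2)}$ under
isotropic log-concave distributions.
{\em We give one short and elementary proof of both theorems.}
The proof also gives a better bound: $O_\alpha(d^2)\,(1/\eps)^{O(1/\alpha)}$ samples, each processed in time $O(d^2)$,
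suffice for every well-behaved distribution.

The algorithm is a perceptron that keeps a guess for the target vector $\ws$ together with a guess for the matrix
$\ws(\ws)^\top$. The two guesses are updated so that the only harmful term in the usual perceptron analysis cancels.
No warm start or search for certificates is needed.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper gives a simple proof that halfspaces are learnable in polynomial time under Tsybakov noise, for
every value of the noise exponent. We first recall the problem and the known theorems, and then describe the new argument.

\subsection{Background}

A homogeneous halfspace is a classifier $h_{\bw}(\bx)=\sgn(\dotp{\bw}{\bx})$ on $\R^d$, where $\sgn(0)=1$.
How hard it is to learn one depends on how the labels are corrupted. Under Massart noise~\cite{MN06}, the
probability of a wrong label may vary with the example but stays bounded away from $1/2$.
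The Tsybakov condition~\cite{MT99,Tsy04} drops this uniform bound. It asks only that examples with nearly random labels be rare.

\begin{definition}[Tsybakov Noise]\label{def:tsy}
Let $0<\alpha<1$ and $A>0$, and let $f=h_{\ws}$ for a unit vector $\ws$. A distribution $\D$ on $\R^d\times\{\pm1\}$
satisfies the {\em $(\alpha,A)$-Tsybakov noise condition} with respect to $f$ if the function
$\eta(\bx)=\pr[y\neq f(\bx)\mid\bx]$ obeys
\[
\pr[\eta(\bx)\ge 1/2-t]\le A\,t^{\alpha/(1-\alpha)}\qquad\text{for all } 0<t\le 1/2 .
\]
From i.i.d.\ samples of $\D$, the learner must find a hypothesis $h$ with $\pr[h(\bx)\ne f(\bx)]\le\eps$.
\end{definition}

The first polynomial-time algorithms for this problem are due to Diakonikolas, Kane, Kontonis, Tzamos, and
Zarifis~\cite{DKKTZ20}. For fixed $A$, their two main theorems give sample and time complexity $(d/\eps)^{O(1/\alpha)}$ for
well-behaved marginals, and $\poly(d)\,(1/\eps)^{O(1/\alpha^2)}$ for isotropic log-concave marginals.

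Their proof has several layers. An outer online learner asks for certificates that its current halfspace is wrong.
Each certificate is found by a second iterative algorithm, which runs on a perspective projection of a band, needs a warm start,
and is analyzed by a win-win argument. In the log-concave case the warm start comes from a third algorithm. It uses random bands,
recentering by non-convex SGD, degree-$2$ Chow parameters, and a thin-shell estimate.

\subsection{Our Contributions}

We replace these layers by a single loop. The distributional assumption is that of~\cite{DKKTZ20}.

\begin{definition}[Well-Behaved Distributions]\label{def:wb}
Let $d\ge3$, $L,R,U>0$, and $\beta\ge1$. A distribution $\D_{\bx}$ on $\R^d$ is {\em $(3,L,R,U,\beta)$-well-behaved} if:
(i) its projection on each $3$-dimensional subspace has a density that is at most $U$ everywhere and at least $L$ on the
ball of radius $R$ about the origin; and
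(ii) $\pr[|\dotp{\bu}{\bx}|\ge t]\le e^{1-t/\beta}$ for all unit vectors $\bu$ and all $t>0$.
\end{definition}

When $L,R,U,\beta$ are constants, as they are for isotropic log-concave distributions, our result reads as follows.

\begin{theorem}[Learning Tsybakov Halfspaces]\label{thm:inf}
Suppose that $\D$ has an isotropic well-behaved marginal and satisfies the $(\alpha,A)$-Tsybakov noise condition with respect
to a halfspace $f$. Using
\[
N=d^2\,\big(A\min\{d,1/\alpha\}/\eps\big)^{O(1/\alpha)}
\]
samples and $O(d^2N)$ time, one can find a halfspace $h$ that, with probability at least $0.99$, satisfies
$\pr[h(\bx)\neq f(\bx)]\le\eps$.
\end{theorem}

Theorem~\ref{thm:main} gives the dependence on all parameters, and Corollary~\ref{cor:source} deduces both main theorems
of~\cite{DKKTZ20} in their detailed forms. The bound improves on them in two ways. The exponent of $d$ is independent of $\alpha$
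without any log-concavity assumption. In the log-concave case, this is achieved with exponent $O(1/\alpha)$ on $1/\eps$ instead
of $O(1/\alpha^2)$.

\subsection{Overview of Techniques}\label{ssec:tech}

Let $\bw$ be the current guess, and write $a=\dotp{\bw}{\bx}$ and $b=\dotp{\ws}{\bx}$. A small step in the perceptron
direction $y\bx$ approaches $\ws$ at the rate
\[
\dotp{y\bx}{\ws-\bw}=yb-ya .
\]
The first term is harmless, since $\E[yb\mid\bx]=(1-2\eta(\bx))|b|\ge0$. The usual way to control the second term is to update only
in a thin band $|a|\le\sigma$. Under Tsybakov noise, however, the labels in a thin band can be so noisy that the second term still dominates.

We cancel the second term exactly. Keep also a guess $\bW$ for $\Ws=\ws(\ws)^\top$, so that $q=\bx^\top\bW\bx$ is a guess
for $b^2$. Whenever $\bw$ moves along $y\bx$, move $\bW$ along $-y(a/q)\bx\bx^\top$. The pair $(\bw,\bW)$ then approaches $(\ws,\Ws)$ at the rate
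\begin{equation}\label{eq:key}
y(b-a)-y\,\frac aq\,(b^2-q)\;=\;yb\,\Big(1-\frac{ab}{q}\Big).
\end{equation}
In the band, the last factor is at least $1/2$ unless $q$ is very small or $|b|$ is very large. The update then helps,
however noisy the label is. Very large $|b|$ is exponentially rare. If $q$ is very small, then it almost certainly underestimates $b^2$,
so we can improve $\bW$ {\em without looking at the label}, by moving it along $\bx\bx^\top$.
What remains is the telescoping argument familiar from online gradient descent.

\subsection{Related Work}

The work~\cite{DKKTZ20} builds on a quasi-polynomial algorithm of Diakonikolas, Kontonis, Tzamos, and Zarifis~\cite{DKTZ20}; see
also the conference paper~\cite{DKKTZ21}. Simpler algorithms were later found for part of the range of $\alpha$.
Zhang and Li~\cite{ZL21} handle $\alpha>1/2$ with a perceptron restricted to a band, and Li and Zhang~\cite{LZ24} handle
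$\alpha>1/3$ with non-convex SGD. We know of no earlier polynomial-time proof for all $\alpha$ other than that of~\cite{DKKTZ20,DKKTZ21}.
For recent progress on the statistical side, see~\cite{HWX26}.

Several of our ingredients are borrowed. The closest algorithm is that of~\cite{ZL21}, which builds on~\cite{ZSA20}. From it we take the
update $y\bx$ in a band, its analysis by a regret bound~\cite{Zin03}, and the averaging of normalized iterates.
The observation that every nonnegative reweighting of $yb$ has nonnegative mean is the basis of the certificate framework
of~\cite{DKTZ20}; see also~\cite{CKMY20}. The right side of~\eqref{eq:key} involves a quadratic that has the sign of $b$ except far in the tail.
Such a quadratic is used for the log-concave warm start in~\cite[Lemma~4.9]{DKKTZ20}, and sign-matching polynomials are developed
further in~\cite{DKKTZ22}. For Massart noise with a margin, \cite{CKST24} already replaced the search for certificates by a
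one-sample perceptron update. Finally, the lifting $\bw\mapsto(\bw,\bw\bw^\top)$ is standard in semidefinite relaxations.
What is new here, to our knowledge, is the coupled update behind~\eqref{eq:key} and its combination with the label-free update.

\subsection{Structure of This Paper}

Section~\ref{sec:prelim} fixes notation and states two routine estimates. Section~\ref{sec:step} defines the update and analyzes
one step. Section~\ref{sec:learn} iterates the update and proves the main theorem. The appendices contain the routine calculations.

\section{Preliminaries}\label{sec:prelim}

We use $\dotp{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm on vectors, and for their Frobenius
counterparts on matrices. We write $\wb=\bw/\|\bw\|$, with $\wb=\bzero$ if $\bw=\bzero$. Running time counts operations on real numbers.
As in~\cite{DKKTZ20}, the learner knows the parameters in Definitions~\ref{def:tsy} and~\ref{def:wb}.

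Throughout, $0<\eps,\delta\le1/2$, and $(\bx,y)$ is drawn from a distribution $\D$ as in Definition~\ref{def:tsy}. Its marginal
$\D_{\bx}$ is $(3,L,R,U,\beta)$-well-behaved and isotropic, so $\E[\bx\bx^\top]=\mathbf{I}$. Put
\[
K=\max\{2,\,1/L,\,1/R,\,U\},\qquad \Ws=\ws(\ws)^\top,\qquad b=\dotp{\ws}{\bx},\qquad \zeta=1-2\eta(\bx).
\]
Every $3$-dimensional marginal density is thus at most $K$, and is at least $1/K$ on the ball of radius $1/K$.
Taking $t=1/2$ in Definition~\ref{def:tsy} shows that $A\ge1$. The same definition gives
\begin{equation}\label{eq:noise}
\E[yb\mid\bx]=\zeta|b|\qquad\text{and}\qquad \pr[\zeta\le t]\le At^{\alpha}\quad\text{for }0<t\le1/2 .
\end{equation}
In particular, $0<\zeta\le1$ almost surely. The next two facts are proved in Appendix~\ref{ap:prelim}.

\begin{fact}[Moments]\label{fact:mom}
We have $\E\|\bx\|^4\le66\beta^4d^2$, and $\E[b^2\,\ind\{|b|>M\}]\le14\beta^2e^{-M/(2\beta)}$ for every $M>0$.
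\end{fact}

\begin{fact}[Anti-Concentration]\label{fact:anti}
If $v>0$ and $Z$ is any function of $\bx$ with $\E[Z^2]\le v$, then $\pr[|b|\le|Z|]\le9\sqrt K\,v^{1/8}$.
\end{fact}

\section{Making Progress from a Single Example}\label{sec:step}

In this section we define the update and show that it moves an inaccurate guess toward the target.
It has three parameters: a band width $\sigma\le1$, a weight $\lambda\le1/2$, and a cutoff $M\ge1$.
Given a state $(\bw,\bW)\in\R^d\times\R^{d\times d}$ and an example $(\bx,y)$, let
\[
a=\dotp{\bw}{\bx},\qquad q=\bx^\top\bW\bx,\qquad m=\min\{\|\bx\|,M\}.
\]
The update direction is
\begin{equation}\label{eq:update}
(\bg,\bG)=
\begin{cases}
\big(y\bx,\;-y\,(a/q)\,\bx\bx^\top\big) & \text{if } |a|\le\sigma \text{ and } q>2\sigma m \quad\text{(labeled step)},\\[2pt]
\big(\bzero,\;\lambda\,\bx\bx^\top\big) & \text{if } |a|\le\sigma \text{ and } q\le2\sigma m \quad\text{(unlabeled step)},\\[2pt]
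(\bzero,\bzero) & \text{if } |a|>\sigma ,
\end{cases}
\end{equation}
and its {\em progress} is
\[
P=\dotp{\bg}{\ws-\bw}+\dotp{\bG}{\Ws-\bW}.
\]
The matrix $\bW$ need not be positive semidefinite. For a large absolute constant $C$, we set, in this order,
\begin{equation}\label{eq:params}
\begin{gathered}
\rho=\frac{(\eps/9)^4}{12K^2},\qquad c=\frac{1}{2^{12}K^6},\qquad M=C\Big(\frac{KA\beta}{\alpha\eps}\Big)^2,\qquad
\kappa=\min\{\sqrt d,M\},\\
\sigma=\Big(\frac{c\rho^2}{14K\kappa}\Big)^{17},\qquad \lambda=\Big(\frac{c\sigma}{A}\Big)^{1/\alpha},\qquad \gamma=c\lambda\sigma .
\end{gathered}
\end{equation}
Here $\rho$ is the scale to which we will estimate $\ws$, and $\kappa$ is chosen so that $\E[m^2]\le\kappa^2$.
The main result of the section is the following.

\begin{proposition}[Expected Progress]\label{prop:drift}
For every state $(\bw,\bW)$ with $\|\bw\|\le1$,
\[
\E[P]\;\ge\;\gamma\Big(\|\wb-\ws\|^2\;\ind\{\dotp{\bw}{\ws}\ge-\sigma\}-\rho^2\Big).
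\]
Moreover, $\E[\|\bg\|^2+\|\bG\|^2]\le V$, where $V=70\beta^4d^2$.
\end{proposition}

\subsection{Intuition and Roadmap of the Proof}

The quantity $m$ is an observable bound on $|b|$, valid unless $|b|>M$. The weight $\lambda$ is so small that the points
with $\zeta<\lambda$ cannot fill the band. On the other points of the band with $|b|\le1$, both kinds of step gain about $\lambda b^2$, so it does not
matter which one $\bW$ selects (Lemma~\ref{lem:point}). If $\wb$ is far from $\ws$, then $|b|$ is noticeable on a part of the band
of mass about $\sigma$ (Lemma~\ref{lem:box}). The total gain is therefore about $\lambda\sigma\|\wb-\ws\|^2$.

There are two losses. A labeled step can lose only when $|b|>M$. An unlabeled step loses at most $2\lambda\sigma m$, and only when
$b$ is nearly zero. This second loss carries the same factor $\lambda$ as the gain, which is why the argument works for every $\alpha$.

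\subsection{The Gain Inside the Band}

Fix a state with $\|\bw\|\le1$, and let $S=\{\bx:\ |a|\le\sigma,\ |b|\le1,\ \zeta\ge\lambda\}$.

\begin{lemma}[Pointwise Progress]\label{lem:point}
Almost surely,
\[
\E[P\mid\bx]\;\ge\;\frac\lambda2\,b^2\,\ind_S\;-\;b^2\,\ind\{|b|>M\}\;-\;2\lambda\sigma m\,\ind\{b^2\le4\sigma m\}.
\]
\end{lemma}
\begin{proof}
If $|a|>\sigma$, then $P=0$ and $\bx\notin S$.

In a labeled step we have $|a/q|\le1/(2m)$, so~\eqref{eq:key} and~\eqref{eq:noise} give
\[
\E[P\mid\bx]=\zeta|b|\Big(1-\frac{ab}q\Big)\ge\zeta|b|\Big(1-\frac{|b|}{2m}\Big).
\]
If $|b|\le M$, then $|b|\le m$, and this is at least $\zeta|b|/2\ge\frac\lambda2b^2\ind_S$.
If $|b|>M$, then $m=M\ge1$, so this is at least $-b^2$; also $\bx\notin S$.

In an unlabeled step, $P=\lambda(b^2-q)\ge\frac\lambda2b^2+\frac\lambda2(b^2-4\sigma m)$. The last term is positive if
$b^2>4\sigma m$, and is always at least $-2\lambda\sigma m$.
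\end{proof}

\begin{lemma}[Mass in the Band]\label{lem:box}
If $\dotp{\bw}{\ws}\ge-\sigma$, then $\E[b^2\,\ind_S]\ge2c\sigma\,\|\wb-\ws\|^2$.
\end{lemma}
\begin{proof}
Let $r=\|\wb-\ws\|\le2$. There are orthonormal vectors $\bu_1,\bu_2$, whose span contains $\bw$ and $\ws$, such that
\[
|\dotp{\bw}{\bu_2}|\le\sigma,\qquad \dotp{\ws}{\bu_1}\ge0,\qquad \dotp{\ws}{\bu_2}\ge r/2 .
\]
Indeed, if $\dotp{\bw}{\ws}\le0$, take $\bu_2=\ws$. Otherwise take $\bu_1=\wb$ and write
$\ws=\cos\theta\,\bu_1+\sin\theta\,\bu_2$ with $0\le\theta<\pi/2$; then $r/2=\sin(\theta/2)\le\sin\theta$.

Add a third orthonormal vector $\bu_3$, and consider the event that
\[
\big(\dotp{\bu_1}{\bx},\dotp{\bu_2}{\bx},\dotp{\bu_3}{\bx}\big)\in
\Big[0,\frac{\sigma}{2K}\Big]\times\Big[\frac1{4K},\frac1{2K}\Big]\times\Big[0,\frac1{2K}\Big].
\]
This box lies in the ball of radius $1/K$, so the event has probability at least $\sigma/(16K^4)$. On the event,
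$|a|\le\sigma$ and $r/(8K)\le b\le1$. By~\eqref{eq:noise}, $\pr[\zeta<\lambda]\le A\lambda^\alpha=c\sigma\le\sigma/(32K^4)$. Hence
\[
\E[b^2\,\ind_S]\ge\frac{\sigma}{32K^4}\cdot\frac{r^2}{64K^2}=2c\sigma r^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:drift}}

Take expectations in Lemma~\ref{lem:point}. The first term is nonnegative. By Lemma~\ref{lem:box}, its mean is at least
$\gamma\|\wb-\ws\|^2$ when $\dotp{\bw}{\ws}\ge-\sigma$. We check that each of the two losses has mean at most $\gamma\rho^2/2$.

For the first loss, Fact~\ref{fact:mom} reduces this to the inequality $M/(2\beta)\ge\ln(28\beta^2/(\gamma\rho^2))$.
The left side is at least $\sqrt M/\alpha$, because $\sqrt M\ge2\beta/\alpha$. Each of $\beta,A,1/\rho,1/c,1/\sigma$ is at most
$M^{O(1)}$, so the right side is $O(\ln M)/\alpha$, with implied constants independent of $C\ge1$. Since $M\ge C$, the inequality holds once $C$ is large enough.

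For the second loss, apply Fact~\ref{fact:anti} with $Z^2=4\sigma m$ and $v=4\sigma\kappa$. By Cauchy--Schwarz,
\[
2\lambda\sigma\,\E\big[m\,\ind\{b^2\le4\sigma m\}\big]\le 2\lambda\sigma\kappa\cdot3K^{1/4}(4\sigma\kappa)^{1/16}
\le7\lambda\sigma K\kappa\,(\sigma\kappa)^{1/16}\le\frac{\gamma\rho^2}{2},
\]
where the last step uses $\sigma\kappa\le(c\rho^2/(14K\kappa))^{16}$.

Finally, a labeled step has $\|\bG\|\le\|\bx\|^2/(2m)\le\max\{\|\bx\|,\|\bx\|^2\}$. So in all three cases of~\eqref{eq:update},
$\|\bg\|^2+\|\bG\|^2\le2\|\bx\|^2+\|\bx\|^4$. This has mean at most $V$ by Fact~\ref{fact:mom}.\qed

\section{Learning the Halfspace via the Lifted Perceptron}\label{sec:learn}

We now iterate the update to prove the detailed form of Theorem~\ref{thm:inf}.

\begin{theorem}[Learning Tsybakov Halfspaces]\label{thm:main}
Let $\D$ satisfy the $(\alpha,A)$-Tsybakov noise condition with respect to $f=h_{\ws}$. Let $\D_{\bx}$ be isotropic and
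$(3,L,R,U,\beta)$-well-behaved, and let $K=\max\{2,1/L,1/R,U\}$. Using
\[
N=\beta^4d^2\,\Big(\frac{KA\min\{d,\beta/\alpha\}}{\eps}\Big)^{O(1/\alpha)}\log(1/\delta)
\]
samples and $O(d^2N+d\log^2(1/\delta))$ time, one can find a vector $\widehat{\bw}$ that, with probability at least $1-\delta$,
satisfies $\pr[h_{\widehat{\bw}}(\bx)\ne f(\bx)]\le\eps$.
\end{theorem}

The two main theorems of~\cite{DKKTZ20} follow by substituting parameters, as we verify in Appendix~\ref{ap:cor}.

\begin{corollary}[Theorems 5.1 and 5.2 of \cite{DKKTZ20}]\label{cor:source}
The guarantee of Theorem~\ref{thm:main} is achieved with $N$ samples and $\poly(N,d)$ time, where
\begin{enumerate}
\item $N=\beta^4\big(dUA/(RL\eps)\big)^{O(1/\alpha)}\log(1/\delta)$ if $\D_{\bx}$ is isotropic and $(3,L,R,U,\beta)$-well-behaved;
\item $N=d^2\,(A/\eps)^{O(1/\alpha^2)}\log(1/\delta)$ if $\D_{\bx}$ is isotropic log-concave.
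\end{enumerate}
\end{corollary}

\begin{algorithm}[H]
\caption{The Lifted Perceptron}\label{alg:main}
\begin{algorithmic}[1]
\State With the parameters~\eqref{eq:params} and $V=70\beta^4d^2$, set $\mu\gets\gamma\rho^4\sigma^2/V$ and $T\gets\lceil1/(\mu\gamma\rho^2)\rceil$.
\State $(\bw_1,\bW_1)\gets(\bzero,\bzero)$
\For{$t=1,\dots,T$}
\State Draw a fresh example and compute $(\bg_t,\bG_t)$ by~\eqref{eq:update} at the state $(\bw_t,\bW_t)$.
\State $\bw_{t+1}\gets(\bw_t+\mu\bg_t)/\max\{1,\|\bw_t+\mu\bg_t\|\}$
\State $\bW_{t+1}\gets\bW_t+\mu\bG_t$
\EndFor
\State \Return $\bv=\frac1T\sum_{t=1}^T\wb_t$
\end{algorithmic}
\end{algorithm}

Proposition~\ref{prop:drift} promises no gain when $\bw$ points away from $\ws$. We first show that this rarely happens.

\begin{lemma}[Orientation]\label{lem:sign}
For every $t\le T$, we have $\pr[\dotp{\bw_t}{\ws}<-\sigma]\le\rho^2/4$.
\end{lemma}
\begin{proof}
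Let $s_t=\max\{0,-\dotp{\bw_t}{\ws}\}$ and $\xi_t=\dotp{\bg_t}{\ws}$. The rescaling of $\bw_t+\mu\bg_t$ only shrinks it, so
$s_{t+1}\le|s_t-\mu\xi_t|$. The variable $\xi_t$ is $yb$ in a labeled step and $0$ otherwise, and the type of step does not
depend on $y$. Given the past, $\xi_t$ therefore has nonnegative mean by~\eqref{eq:noise}, and second moment at most $\E[b^2]=1$.
Hence $\E[s_{t+1}^2]\le\E[s_t^2]+\mu^2$. Since $s_1=0$, we get $\E[s_t^2]\le(T-1)\mu^2\le\rho^2\sigma^2/V$.
Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}[Convergence]\label{lem:conv}
The output of Algorithm~\ref{alg:main} satisfies $\E\|\bv-\ws\|^2\le4\rho^2$.
\end{lemma}
\begin{proof}
Let $\Phi_t=\|\bw_t-\ws\|^2+\|\bW_t-\Ws\|^2$, so that $\Phi_1=2$, and let $P_t$ be the progress in step $t$.
Projection on the unit ball does not increase the distance to $\ws$. Thus
\[
\Phi_{t+1}\le\Phi_t-2\mu P_t+\mu^2\big(\|\bg_t\|^2+\|\bG_t\|^2\big).
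\]
Take expectations, sum over $t$, and use $\Phi_{T+1}\ge0$ to obtain
\[
\frac1T\sum_{t=1}^T\E[P_t]\le\frac1{\mu T}+\frac{\mu V}2\le2\gamma\rho^2 .
\]
On the other hand, $\|\wb_t-\ws\|^2\le4$ always. So Proposition~\ref{prop:drift}, applied conditionally on the past, and Lemma~\ref{lem:sign} give
$\E[P_t]\ge\gamma\big(\E\|\wb_t-\ws\|^2-2\rho^2\big)$.
It follows that $\frac1T\sum_t\E\|\wb_t-\ws\|^2\le4\rho^2$, and the lemma follows from the convexity of the squared norm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We amplify the success probability in the standard way~\cite{NY83}. Run Algorithm~\ref{alg:main} independently $k=\lceil8\ln(1/\delta)\rceil$ times.
Let $\widehat{\bw}$ be an output that is within $8\rho$ of more than half of the outputs, or any output if there is none.
By Lemma~\ref{lem:conv} and Markov's inequality, each output is within $4\rho$ of $\ws$ with probability at least $3/4$. By Hoeffding's
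inequality, more than half of them are, with probability at least $1-\delta$. In that case each of these outputs qualifies as $\widehat{\bw}$,
and every qualifying output is within $8\rho$ of one of them. Hence $\|\widehat{\bw}-\ws\|\le12\rho$.

If $h_{\widehat{\bw}}(\bx)\ne f(\bx)$, then $|b|\le|\dotp{\widehat{\bw}-\ws}{\bx}|$. By isotropy and Fact~\ref{fact:anti}, this has
probability at most $9\sqrt K\,(12\rho)^{1/4}=\eps$.

The number of samples is $kT$, where
\[
T=\Big\lceil\frac{V}{\gamma^2\rho^6\sigma^2}\Big\rceil=\beta^4d^2\Big(\frac{KA\kappa}{\eps}\Big)^{O(1/\alpha)}
\qquad\text{and}\qquad
\kappa\le C\Big(\frac{KA\min\{d,\beta/\alpha\}}{\eps}\Big)^2 .
\]
Each sample takes $O(d^2)$ time, and the final selection takes $O(dk^2)$ time.
\end{proof}

\begin{remark}
We did not optimize the constant in the exponent, and the bounds of~\cite{ZL21,LZ24} are much better for large $\alpha$.
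Also, we use the density upper bound $U$ already to estimate $\ws$. Both main theorems of~\cite{DKKTZ20} have such a bound available.
An appendix of that paper estimates $\ws$ without it, and we make no claim about that variant.
\end{remark}

\begin{thebibliography}{DKKTZ22}

\bibitem[CKMY20]{CKMY20}
S.~Chen, F.~Koehler, A.~Moitra, and M.~Yau.
Classification under misspecification: Halfspaces, generalized linear models, and connections to evolvability.
In {\em NeurIPS}, 2020.

\bibitem[CKST24]{CKST24}
G.~Chandrasekaran, V.~Kontonis, K.~Stavropoulos, and K.~Tian.
Learning noisy halfspaces with a margin: Massart is no harder than random.
In {\em NeurIPS}, 2024. arXiv:2501.09851.

\bibitem[DKKTZ20]{DKKTZ20}
I.~Diakonikolas, D.~M. Kane, V.~Kontonis, C.~Tzamos, and N.~Zarifis.
A polynomial time algorithm for learning halfspaces with Tsybakov noise.
arXiv:2010.01705, 2020.

\bibitem[DKKTZ21]{DKKTZ21}
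I.~Diakonikolas, D.~M. Kane, V.~Kontonis, C.~Tzamos, and N.~Zarifis.
Efficiently learning halfspaces with Tsybakov noise.
In {\em STOC}, 2021.

\bibitem[DKKTZ22]{DKKTZ22}
I.~Diakonikolas, D.~M. Kane, V.~Kontonis, C.~Tzamos, and N.~Zarifis.
Learning general halfspaces with general Massart noise under the Gaussian distribution.
In {\em STOC}, 2022. arXiv:2108.08767.

\bibitem[DKTZ20]{DKTZ20}
I.~Diakonikolas, V.~Kontonis, C.~Tzamos, and N.~Zarifis.
Learning halfspaces with Tsybakov noise.
arXiv:2006.06467, 2020.

\bibitem[HWX26]{HWX26}
S.~Hanneke, H.~Wang, and M.~Xu.
Optimal learning under Tsybakov noise.
arXiv:2608.08416, 2026.

\bibitem[LV07]{LV07}
L.~Lov\'asz and S.~Vempala.
The geometry of logconcave functions and sampling algorithms.
{\em Random Structures \& Algorithms}, 30(3):307--358, 2007.

\bibitem[LZ24]{LZ24}
Y.~Li and C.~Zhang.
Efficient active learning halfspaces with Tsybakov noise: A non-convex optimization approach.
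In {\em AISTATS}, 2024. arXiv:2310.15411.

\bibitem[MN06]{MN06}
P.~Massart and \'E.~N\'ed\'elec.
Risk bounds for statistical learning.
{\em Annals of Statistics}, 34(5):2326--2366, 2006.

\bibitem[MT99]{MT99}
E.~Mammen and A.~B. Tsybakov.
Smooth discrimination analysis.
{\em Annals of Statistics}, 27(6):1808--1829, 1999.

\bibitem[NY83]{NY83}
A.~Nemirovsky and D.~Yudin.
{\em Problem Complexity and Method Efficiency in Optimization}.
Wiley, 1983.

\bibitem[Tsy04]{Tsy04}
A.~B. Tsybakov.
Optimal aggregation of classifiers in statistical learning.
{\em Annals of Statistics}, 32(1):135--166, 2004.

\bibitem[Zin03]{Zin03}
M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent.
In {\em ICML}, 2003.

\bibitem[ZL21]{ZL21}
C.~Zhang and Y.~Li.
Improved algorithms for efficient active learning halfspaces with Massart and Tsybakov noise.
In {\em COLT}, 2021. arXiv:2102.05312.

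\bibitem[ZSA20]{ZSA20}
C.~Zhang, J.~Shen, and P.~Awasthi.
Efficient active learning of sparse halfspaces with arbitrary bounded noise.
In {\em NeurIPS}, 2020.

\end{thebibliography}

\appendix

\section{Omitted Proofs from Section~\ref{sec:prelim}}\label{ap:prelim}

\begin{proof}[Proof of Fact~\ref{fact:mom}]
For a unit vector $\bu$, we have $\E[\dotp{\bu}{\bx}^4]\le\int_0^\infty4t^3e^{1-t/\beta}\,\mathrm{d}t=24e\beta^4\le66\beta^4$.
The first claim follows from $\|\bx\|^4\le d\sum_i\bx_i^4$. For the second, Cauchy--Schwarz gives
$\E[b^2\ind\{|b|>M\}]\le(66\beta^4e^{1-M/\beta})^{1/2}\le14\beta^2e^{-M/(2\beta)}$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:anti}]
Let $(b,z_2,z_3)$ be the coordinates of $\bx$ along three orthonormal vectors, the first being $\ws$. For $r,s>0$, the box
$[-r,r]\times[-s,s]^2$ has mass at most $8Krs^2$, and $\pr[\max\{|z_2|,|z_3|\}>s]\le2/s^2$ by isotropy.
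The choice $s^2=1/(2\sqrt{Kr})$ gives $\pr[|b|\le r]\le8\sqrt{Kr}$. Therefore
$\pr[|b|\le|Z|]\le8\sqrt{Kr}+v/r^2$. If $v\le1$, take $r=v^{1/4}$. If $v>1$, there is nothing to prove.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:learn}}\label{ap:cor}

We use the following standard properties of log-concave distributions.

\begin{fact}[{\cite[Theorems 5.1 and 5.14, Lemma 5.7]{LV07}}]\label{fact:lc}
Projections of an isotropic log-concave distribution on subspaces are isotropic log-concave. There are absolute constants
$L,R,U>0$ such that every isotropic log-concave density on $\R^3$ is at most $U$, and is at least $L$ on the ball of radius $R$ about the origin.
An isotropic log-concave random variable $X$ on $\R$ satisfies $\pr[|X|\ge t]\le e^{1-t}$ for all $t>0$.
\end{fact}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
For the first part, use $\min\{d,\beta/\alpha\}\le d$ in Theorem~\ref{thm:main}. It remains to compare $K$ with $Q=U/(LR)$.
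We have $L\le U$, and $4LR^3\le1$ because a density integrates to $1$. Also $U\ge1/124$, because an isotropic distribution
on $\R^3$ has at least half of its mass in the ball of radius $\sqrt6$. Hence
\[
\frac1R\le Q,\qquad U=QLR\le\frac{Q}{4R^2}\le\frac{Q^3}4,\qquad
\frac1L=\frac{(LR^3)^{1/2}}{(LR)^{3/2}}\le(124\,Q)^{3/2}.
\]
The middle inequality forces $Q\ge0.3$. So $K=O(Q^3)$ and $dQ/\eps\ge1.8$, which give $K\le(dQ/\eps)^{O(1)}$.

For the second part, Fact~\ref{fact:lc} lets us take $K=O(1)$ and $\beta=1$. Theorem~\ref{thm:main} then uses at most
$d^2(A/(\alpha\eps))^{O(1/\alpha)}\log(1/\delta)$ samples. The stated bound follows from $1/\alpha\le2^{1/\alpha}\le(A/\eps)^{1/\alpha}$.
\end{proof}

\end{document}
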